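# Lower bounds for recursive ratio estimators of the conditional extreme value index

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stochastic approximation estimator of Ben Khadher and Slaoui (2021) is a ratio of two linear recursions with nonrandom tuning. We ask how accurate any such ratio can be at a point of $\mathbb R^d$. Accuracy is measured uniformly over a Hall–Welsh type class with known second order exponent $\rho>0$, in which the extreme value index is Lipschitz with values in a known interval $[\gamma_-,\gamma_+]$. Let $R=\gamma_+/\gamma_-$. If $R\le\min(2,1+\rho)$, the best exponent in the rate $n^{-r}$ is $1/(d+2+R/\rho)$, and their recursion attains it. If $R\ge2(1+\rho)$, the best exponent is $1/(d+\kappa(\rho))$ for an explicit function $\kappa$, equal to $2+\ln4/\ln(1+\rho)$ when $\rho\ge e/2-1$. It is attained by a new recursion that needs no threshold sequence. For every $R>1$, all these ratios are polynomially slower than an estimator with a data-driven threshold.

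**Keywords:** Stochastic approximation algorithm; tail index; minimax lower bound; high order moments.

## 1 Introduction

The extreme value index $\gamma$ measures the heaviness of a Pareto-type tail. Its standard estimator is due to Hill (1975), and Goegebeur et al. (2014) studied a kernel version for an index $\gamma(x)$ that depends on a covariate. Without covariates, optimal rates were found by Hall and Welsh (1984) and refined by Drees (1998, 2001). Carpentier and Kim (2015) and Boucheron and Thomas (2015) treated adaptation, and Zhou (2026) recently treated confidence sets. The lower bounds in these works describe the information in the sample, and do not reflect how an estimator is computed.

Following Mokkadem et al. (2009), Ben Khadher and Slaoui (2021) proposed to estimate $\gamma(x)$ by a ratio $a_n/b_n$ of two linear stochastic approximation algorithms. Their theory uses nonrandom stepsizes, bandwidths and thresholds, and optimizes the first two. In density estimation, recursion costs only a constant factor (Hall and Patil (1994)). Here there is a further difficulty: the appropriate threshold is a power of $n$ whose exponent is proportional to the unknown $\gamma(x)$.

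Our objective is to find how much can be gained by changing every ingredient of this scheme while keeping its form. We allow arbitrary nonrandom stepsizes and arbitrary, possibly signed, functions of the current observation. The answer depends on the ratio $R$ between the largest and smallest admissible values of the index.

- For $R\le\min(2,1+\rho)$, the exponent of the threshold recursion cannot be improved.
- For $R\ge2(1+\rho)$, the best exponent does not depend on $R$. It is attained by a ratio of moments of $\ln Y$ whose order grows like $\ln n$. This ratio is polynomially faster than every kernel Hill estimator that applies one nonrandom threshold to the whole sample.
- For every $R>1$, the ratio form itself causes a polynomial loss.

To our knowledge these are the first lower bounds specific to this family. They are analogous to the suboptimality of linear smoothers over certain Besov balls (Donoho and Johnstone (1998)), but the proof is different, since a ratio is not linear and we assume no moments. Two ingredients come from earlier work. Ratios of moments of growing order were used for frontier estimation by Girard et al. (2013), and fixed powers of log-excesses by Gomes and Martins (2001).

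Section 2 defines the estimators and states the results. Section 3 compares the exponents numerically, and Section 4 concludes. The proofs are in Appendix A.

## 2 Construction of the estimators and asymptotic properties

### 2.1 The model and the estimators

Let $(X_k,Y_k)$, $k\ge1$, be independent copies of $(X,Y)\in\mathbb R^d\times(0,\infty)$. Fix $x\in\mathbb R^d$, and let $\mathcal N_h$ be the closed ball with centre $x$ and radius $h$. Fix $\rho>0$ and $0<\gamma_-<\gamma_+$, and put $R=\gamma_+/\gamma_-$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

**(A1):** $X$ has a density $g$ with $1/L\le g\le L$ on $\mathcal N_1$.

**(A2):** For $z\in\mathcal N_1$, the law of $Y$ given $X=z$ has, on $(1,\infty)$, the density
$$c(z)\,y^{-1-1/\gamma(z)}\big(1+\delta(y|z)\big),\qquad 1/L\le c(z)\le L,\quad|\delta(y|z)|\le Ly^{-\rho/\gamma(z)}.$$

**(A3):** The function $\gamma:\mathcal N_1\to[\gamma_-,\gamma_+]$ is $L$-Lipschitz.

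Throughout, $L$ is fixed and exceeds a constant depending only on $(d,\rho,\gamma_+)$. Condition (A2) is a conditional version of the class of Hall and Welsh (1984). Our $\rho$ is the absolute value of the usual second order parameter.

**Definition 1** *A ratio estimator is a statistic $a_n/b_n$ with*
$$(a_n,b_n)=\sum_{k=1}^nV_{n,k}(X_k,Y_k),$$
*where the $V_{n,k}$ are arbitrary nonrandom measurable functions with values in $\mathbb R^2$. Its error is taken to be infinite when $b_n=0$.*

This covers every pair of recursions
$$a_n=(1-\mu_n)a_{n-1}+\mu_nA_n,\qquad b_n=(1-\mu_n')b_{n-1}+\mu_n'B_n,\tag{2.1}$$
with nonrandom stepsizes and initial values, where $A_n$ and $B_n$ are nonrandom functions of $(X_n,Y_n)$.

We use two instances of (2.1), both with $\mu_n=\mu_n'=1/n$. Let $K$ be a bounded probability density supported in the unit ball, and let $K_h=h^{-d}K(\cdot/h)$.

**The threshold recursion.** Put
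$$r_T=\frac1{d+2+R/\rho},\qquad h_n=n^{-r_T},\qquad t_n=n^{\gamma_+r_T/\rho}.$$
The estimator $\hat\gamma_n^T=a_n/b_n$ is defined by
$$B_n=K_{h_n}(x-X_n)\mathbb 1_{\{Y_n>t_n\}},\qquad A_n=B_n\ln(Y_n/t_n).\tag{2.2}$$
These are the recursions of Ben Khadher and Slaoui (2021), tuned for $\mathcal P$.

**The moment recursion.** Put
$$\kappa(\rho)=\min_{1<\lambda\le2}\frac{\lambda}{\lambda-1}\,\frac{\ln(\lambda(1+\rho))}{\ln(1+\rho)},\qquad r_M=\frac1{d+\kappa(\rho)}.\tag{2.3}$$
The derivative in $\lambda$ has the sign of $\lambda-1-\ln\lambda-\ln(1+\rho)$. Hence $\kappa(\rho)=2+\ln4/\ln(1+\rho)$ for $\rho\ge e/2-1$. Let
$$\varphi_p(y)=\frac{(\ln y)^p}{\gamma_-^p\,\Gamma(p+1)}\mathbb 1_{\{y>1\}},\qquad h_n=n^{-r_M},\qquad p_n=\frac{r_M\ln n}{\ln(1+\rho)}.$$
The estimator $\hat\gamma_n^M=a_n/b_n$ is defined by
$$B_n=K_{h_n}(x-X_n)\varphi_{p_n}(Y_n),\qquad A_n=\gamma_-K_{h_n}(x-X_n)\varphi_{p_n+1}(Y_n).\tag{2.4}$$

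For $n\ge2$, the terms in (2.4) are obtained by integrating terms of the form (2.2) over all thresholds $e^u$, with weight proportional to $u^{p_n-1}$. Under a Pareto law, the main contribution comes from $u\approx\gamma(x)p_n$. The effective threshold therefore follows the unknown index although the tuning is nonrandom.

### 2.2 Asymptotic results

**Definition 2** *A sequence of estimators $\hat\gamma_n$ attains the exponent $r$ if*
$$\lim_{D\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\big(|\hat\gamma_n-\gamma(x)|>Dn^{-r}\big)=0.$$

**Theorem 1** *(Upper bounds) For every $R>1$, $\hat\gamma_n^T$ attains $r_T$ and $\hat\gamma_n^M$ attains $r_M$.*

The next theorem is our main result.

**Theorem 2** *(Lower bounds) Let $\vartheta:[\gamma_-,\gamma_+]\to\mathbb R$ be bi-Lipschitz. Assume one of the following:*

1. *$1<R\le\min(2,1+\rho)$ and $r>r_T$;*
2. *$R\ge2(1+\rho)$ and $r>r_M$.*

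*Then, with the infimum taken over all ratio estimators,*
$$\liminf_{n\to\infty}\ \inf\ \sup_{P\in\mathcal P}P\Big(\Big|\frac{a_n}{b_n}-\vartheta(\gamma(x))\Big|>n^{-r}\Big)>0.$$

The function $\vartheta$ allows the ratio to be transformed afterwards. The theorem thus also covers kernel versions, with nonrandom thresholds, of the harmonic moment estimator of Beran et al. (2014) and of the count estimator of Carpentier and Kim (2015).

Let $r_{\rm rat}$ be the supremum of the exponents attained by ratio estimators, and put $r_*=1/(d+2+1/\rho)$.

**Corollary 1** *We have $r_{\rm rat}=r_T$ if $1<R\le\min(2,1+\rho)$, and $r_{\rm rat}=r_M$ if $R\ge2(1+\rho)$. For every $R>1$,*
$$\max(r_T,r_M)\le r_{\rm rat}\le\frac1{d+2+\min(R,2,1+\rho)/\rho}<r_*.$$
*In particular, if $\rho=1$, then $r_{\rm rat}=1/(d+2+\min(R,2))$ for every $R>1$.*

The corollary follows from Theorems 1 and 2. For the general upper bound, apply Case 1 to the subclass obtained by raising $\gamma_-$. For the last statement, note that $\kappa(1)=4$.

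The following proposition gives two points of comparison. Its second part is a routine benchmark.

**Proposition 1** *Let $R>1$.*

1. *No exponent larger than $r_T$ is attained by estimators of the form*
$$\frac{\sum_kw_{n,k}(X_k)\ln(Y_k/t_n)\mathbb 1_{\{Y_k>t_n\}}}{\sum_kw'_{n,k}(X_k)\mathbb 1_{\{Y_k>t_n\}}},\tag{2.5}$$
*where $t_n\ge1$ and the functions $w_{n,k},w'_{n,k}\ge0$ are nonrandom.*
2. *A kernel Hill estimator with a data-driven threshold attains $r_*$.*

The form (2.5) includes the estimators (2.7) and (2.8) of Ben Khadher and Slaoui (2021), with any bandwidths and any stepsizes in $(0,1]$. Since $\ln(1+\rho)\ge\rho/(1+\rho)$, we have $\kappa(\rho)<2+2(1+\rho)/\rho$. Hence $r_T<r_M<r_*$ whenever $R\ge2(1+\rho)$.

## 3 Numerical comparison

In the simulation design of Ben Khadher and Slaoui (2021), $d=1$ and the index function nearly spans $[0.05,0.5]$, which corresponds to $R=10$. Table 1 evaluates our formulas for these values. Its entries are asymptotic exponents, not simulation results.

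| $\rho$ | One nonrandom threshold, $r_T$ | Best ratio estimator, $r_M$ | Data-driven threshold, $r_*$ |
|---|---|---|---|
| 1/2 | 0.043 | 0.156 | 0.200 |
| 1 | 0.077 | 0.200 | 0.250 |
| 2 | 0.125 | 0.235 | 0.286 |
| 4 | 0.182 | 0.259 | 0.308 |

Table 1: Exponents for $d=1$ and $R=10$.

As $R\to\infty$, $r_T$ tends to zero, while $r_M$ and $r_*$ do not change.

## 4 Conclusion

We have determined the best exponent of ratio estimators over $\mathcal P$ for narrow and for wide ranges of the index, and for all ranges when $\rho=1$. In each case it is attained by two recursions with stepsize $1/n$. A better exponent requires leaving the ratio form, for instance by letting the data choose the threshold. Ben Khadher and Slaoui (2021) use an order statistic as the threshold in their simulations, and our lower bounds do not apply to that version.

For $\rho\ne1$ and $\min(2,1+\rho)<R<2(1+\rho)$, we have only the bounds of Corollary 1. The lower bounds also leave factors $n^{o(1)}$ undetermined. Finally, the proof of Case 1 uses tails that vary discontinuously with the covariate, which (A2) permits. The laws used in Case 2 do satisfy the Lipschitz conditions (C4) and (C5) of Ben Khadher and Slaoui, read as inequalities, so adding those conditions does not change $r_M$.

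## A Proofs

The letter $C$ denotes positive constants that do not depend on $n$, on the law, or on the estimator. We begin with two lemmas, used for the upper and the lower bounds respectively.

**Lemma 1** *Let $(A_k,B_k)$ be independent pairs with $B_k\ge0$. Let $\gamma\in[\gamma_-,\gamma_+]$, $r>0$, $\lambda\in(1,2]$ and $1/C\le1+\theta-r\le C$. Suppose that $\mathbb EB_k\ge k^\theta/C$ for $k\ge C$, and that for all $k$,*
$$|\mathbb E(A_k-\gamma B_k)|\le Ck^{\theta-r},\qquad\mathbb E|A_k|^\lambda+\mathbb EB_k^\lambda\le Ck^{\lambda(1+\theta-r)-1}.$$
*Then $\sum_{k\le n}A_k/\sum_{k\le n}B_k=\gamma+O_{\mathbb P}(n^{-r})$, uniformly under these conditions.*

**Proof of Lemma 1** For independent centred variables, $\mathbb E|\sum Z_k|^\lambda\le2\sum\mathbb E|Z_k|^\lambda$ (von Bahr and Esseen (1965)). Thus $\sum A_k$ and $\sum B_k$ differ from their means by at most $Cn^{1+\theta-r}$ in $L^\lambda$. Also $|\mathbb E\sum(A_k-\gamma B_k)|\le Cn^{1+\theta-r}$, and $\mathbb E\sum B_k\ge n^{1+\theta}/C$ for large $n$. Markov's inequality gives the result. ∎

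**Lemma 2** *Let $W=w_0+\sum_{k\in I}\xi_k\Delta_k$, where $I$ is finite, $w_0,\Delta_k\in\mathbb R^2$ are fixed, and the $\xi_k$ are independent Bernoulli variables with parameters in $[1/8,1/2]$. Let $\psi$ be a linear form. If $\mathbb P(|\psi(W)|\le\varepsilon\|W\|)\ge0.99$, then, for an absolute constant $C$,*
$$|\psi(\mathbb EW)|+\Big(\sum_{k\in I}\psi(\Delta_k)^2\Big)^{1/2}\le C\varepsilon\Big[\|\mathbb EW\|+\Big(\sum_{k\in I}\|\Delta_k\|^2\Big)^{1/2}\Big].$$

**Proof of Lemma 2** Put $Z=\psi(W)$. Each $\xi_k$ has kurtosis at most 7, so $\mathbb E(Z-\mathbb EZ)^4\le7(\operatorname{Var}Z)^2$. The Minkowski and Cauchy–Schwarz inequalities give $\mathbb EZ^4\le(1+\sqrt7)^2(\mathbb EZ^2)^2\le14(\mathbb EZ^2)^2$.

By the Paley–Zygmund inequality, $Z^2\ge\mathbb EZ^2/2$ with probability at least $1/56$. By Markov's inequality, $\|W\|^2\le200\,\mathbb E\|W\|^2$ with probability at least $1-1/200$. Since $1/56>1/100+1/200$, these two events and the event in the hypothesis have a common point. Hence $\mathbb EZ^2\le400\varepsilon^2\mathbb E\|W\|^2$. Expanding both sides and using $7/64\le\operatorname{Var}\xi_k\le1/4$ proves the lemma. ∎

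### Proof of Theorem 1

Write $\gamma=\gamma(x)$. With stepsize $1/n$, $a_n$ and $b_n$ are the averages of the $A_k$ and the $B_k$, so it suffices to check the conditions of Lemma 1. By (A1), for $h\le1$ we have $\mathbb EK_h(x-X)\asymp1$ and $\mathbb EK_h(x-X)^\lambda\le Ch^{-(\lambda-1)d}$.

1. Consider (2.2), with $r=r_T$. For $t\ge1$, $z\in\mathcal N_1$ and $j=0,1,2$, (A2) gives
$$\mathbb E\big[\ln^j(Y/t)\mathbb 1_{\{Y>t\}}\mid X=z\big]=j!\,c(z)\gamma(z)^{j+1}t^{-1/\gamma(z)}\big(1+O(t^{-\rho/\gamma(z)})\big).\tag{A.1}$$
Put $\theta=-\gamma_+r/(\rho\gamma)$, so that $\theta\ge-Rr/\rho=(d+2)r-1$. For $z\in\mathcal N_{h_k}$ we have $|\gamma(z)-\gamma|\le Lk^{-r}$ and $t_k^{-\rho/\gamma(z)}\le k^{-r}$. Since $h_k\ln k$ is bounded, also $t_k^{-1/\gamma(z)}\asymp k^\theta$. This gives the two conditions on the means. The second moments are at most $Ck^{dr+\theta}\le Ck^{2(1+\theta-r)-1}$, so Lemma 1 applies with $\lambda=2$.

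2. Consider (2.4), with $r=r_M$. Let $\lambda$ achieve the minimum in (2.3), and put $\tau=r/\ln(1+\rho)$. For $p\ge0$, (A2) gives
$$\mathbb E[\varphi_p(Y)\mid X=z]=c(z)\gamma(z)\Big(\frac{\gamma(z)}{\gamma_-}\Big)^p\big(1+O((1+\rho)^{-p})\big).$$
With Stirling's formula it also gives
$$\mathbb E[\varphi_p(Y)^\lambda\mid X=z]\le C\Big(\frac{\gamma(z)}{\gamma_-}\Big)^{\lambda p}\frac{\Gamma(\lambda p+1)}{\Gamma(p+1)^\lambda}\le C\Big(\frac{\lambda\gamma(z)}{\gamma_-}\Big)^{\lambda p}.$$
Put $\theta=\tau\ln(\gamma/\gamma_-)\ge0$. We have $(1+\rho)^{-p_k}=k^{-r}$, and $(\gamma(z)/\gamma_-)^{p_k}\asymp k^\theta$ on $\mathcal N_{h_k}$. The conditions on the means follow. The moments of order $\lambda$ are at most $Ck^{(\lambda-1)dr+\lambda\theta+\tau\lambda\ln\lambda}$. This exponent equals $\lambda(1+\theta-r)-1$, because $r(d+\kappa(\rho))=1$. ∎

### Proof of Theorem 2

We realize a finite family of laws on one probability space, so that they differ only in the parameters of some Bernoulli variables. Lemma 2 then turns accuracy under these laws into deterministic inequalities for the size $S_\alpha$ of $(a_n,b_n)$ under a tail $y^{-\alpha}$. Small bias forces $S_\alpha$ to decrease quickly in $\alpha$, and small random error forces it to decrease slowly.

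**Step 1: Notation.** Put $\varepsilon=n^{-r}$. Suppose that the conclusion fails. Then, along a subsequence, there are ratio estimators whose probability of an error larger than $\varepsilon$ tends to zero uniformly on $\mathcal P$. We work with large $n$ in this subsequence.

Fix $r'<\min(r,1/(d+2))$, with $r'>r_T$ in Case 1 and $r'>r_M$ in Case 2. Put
$$\ell=\ln n,\quad h=n^{-r'},\quad\alpha_0=\frac1{\gamma_+},\quad\zeta=\frac{\alpha_0}{4\ell},\quad u_\alpha=\frac{r'\ell}{\rho\alpha},\quad H(z)=(h-\|z-x\|)_+.$$
Let $\psi_\alpha(a,b)=a-\vartheta(1/\alpha)b$. Since $\vartheta$ is bi-Lipschitz, for $\alpha,\beta\in[\alpha_0,R\alpha_0]$ and $w\in\mathbb R^2$,
$$|\psi_\alpha(w)|\le C\|w\|,\qquad|\alpha-\beta|\,\|w\|\le C\big(|\psi_\alpha(w)|+|\psi_\beta(w)|\big).\tag{A.2}$$

We choose a finite set $\mathcal A\subset[\alpha_0,R\alpha_0)$ that does not depend on $n$.

- In Case 1, put $\bar s=1-(d+2)r'$, so that $0<\bar s<Rr'/\rho$. Fix $\lambda_1\in(1,R)$ with $\bar s<\lambda_1r'/\rho$, and let $\mathcal A=\{\alpha_0,\lambda_1\alpha_0\}$.
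- In Case 2, fix an integer $J\ge r'/(r-r')$ and put $q=(1+\rho)^{1/J}$. Let $\mathcal A=\{\alpha_0q^j:j\ge0,\ q^j<2(1+\rho)\}$.

**Step 2: The test laws.** Under each test law, $X$ is Gaussian with mean $x$ and identity covariance. We specify the density of $\ln Y$ at $v>0$ given $X=z$. With the remaining probability, $Y$ is uniform on $(0,1)$. For $\alpha\in\mathcal A$ and $i,j\in\{0,1\}$, put
$$Q_\alpha^{ij}(z,v)=\tfrac12\exp\big(-i\zeta v-jH(z)(v-u_\alpha)_+\big),\qquad f_\alpha^{ij}(v|z)=\alpha_0e^{-\alpha v}Q_\alpha^{ij}(z,v).$$
We use the following densities.

- **(F1)** In both cases, $f_\alpha^{ij}$.
- **(F2)** In Case 2, $\frac12(f_\alpha^{00}+f_\beta^{i0})$, where $\alpha$ and $\beta=(1+\rho)\alpha$ belong to $\mathcal A$.
- **(F3)** In Case 1, $f_\alpha^{ij}\cdot(1-\frac12\mathbb 1_{\{z\in\mathcal N_h\}})$.
- **(F4)** In Case 1, $f_\alpha^{00}-\frac\eta2f_\beta^{ij}\mathbb 1_{\{z\in\mathcal N_h,\,v\le\bar u\}}$, where $\alpha=\alpha_0$, $\beta=\lambda_1\alpha_0$, $\bar u=\bar s\ell/\beta$ and $\eta=e^{-((1+\rho)\alpha-\beta)\bar u}\le1$.

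These laws belong to $\mathcal P$. For (F1) and (F3), we have $1/\gamma(z)=\alpha+i\zeta+jH(z)$ and $c(z)\in[\alpha_0/4,\alpha_0]$, and $\gamma$ is $\gamma_+^2$-Lipschitz. The remainder $\delta$ vanishes for $v\ge u_\alpha$. For $v<u_\alpha$, the identity $h=e^{-\rho\alpha u_\alpha}$ and the bound $\rho(\zeta+h)u_\alpha\le1$ give
$$|\delta|\le h(u_\alpha-v)\le\frac{e^{-\rho\alpha v}}{e\rho\alpha}\le\frac{\gamma_+}\rho e^{-\rho v/\gamma(z)}.$$
For (F2) and (F4), we have $1/\gamma(z)=\alpha$, $c(z)\in\{\alpha_0/4,\alpha_0/2\}$ and $|\delta|\le e^{-\rho\alpha v}$.

Under (F1) and (F2), for $y\ge1$, the logarithm of $P(Y>y\mid X=z)$ is at most $-\ln2-\alpha_0\ln y$, and it is $C(1+\ln y)$-Lipschitz in $z$. This justifies the last remark of Section 4.

**Step 3: The coupling.** Let $\omega=(X_k,U_k,T_k,E_k)_{k\le n}$ consist of independent variables. Here $X_k$ is as above, $U_k$ and $T_k$ are uniform on $(0,1)$, and $E_k$ is exponential with rate $\alpha_0$. The sets
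$$I_\alpha=\{k:T_k\le e^{-(\alpha-\alpha_0)E_k}\}$$
decrease with $\alpha$.

Each test density is given in the form $\alpha_0(e^{-\alpha v}Q+e^{-\beta v}Q')$, with $Q'=0$ for (F1) and (F3). Given $\omega$, draw independent Bernoulli variables $\xi_k$, $k\in I_\alpha$, with parameters
$$\pi_k=Q(X_k,E_k)+Q'(X_k,E_k)\mathbb 1_{\{k\in I_\beta\}}\in[0,1/2].$$
Set $Y_k=e^{E_k}$ if $k\in I_\alpha$ and $\xi_k=1$, and $Y_k=U_k$ otherwise. This is an independent sample from the test law, and
$$(a_n,b_n)=w_0+\sum_{k\in I_\alpha}\xi_k\Delta_k,$$
where
$$w_0=\sum_kV_{n,k}(X_k,U_k),\qquad\Delta_k=V_{n,k}(X_k,e^{E_k})-V_{n,k}(X_k,U_k).$$
The vectors $w_0$ and $\Delta_k$ are the same for all test laws.

For an integer $u\ge0$ and $w\in\{2^m:m\in\mathbb Z\}$, define the cell
$$G(u,w)=\{k:X_k\in\mathcal N_h,\ u\le E_k<u+1,\ w\le\|\Delta_k\|<2w\}.$$
With probability tending to one, $\omega$ has all of the following properties.

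- **(E1)** Under each test law, the error is at most $\varepsilon$ with conditional probability at least $0.99$.
- **(E2)** $\max_kE_k\le2\ell/\alpha_0$. Consequently every $\pi_k$ lies in $[1/8,1/2]$.
- **(E3)** For $\alpha\in\mathcal A$ and integers $u\ge0$, at most $Cnh^de^{-\alpha u}+\ell^2$ indices $k\in I_\alpha$ satisfy $X_k\in\mathcal N_h$ and $E_k\ge u$.
- **(E4)** For $\alpha\in\mathcal A$ and every cell $G=G(u,w)$,
$$C^{-1}|G|e^{-(\alpha-\alpha_0)u}-\ell^2\le|G\cap I_\alpha|\le2|G|e^{-(\alpha-\alpha_0)u}+\ell^2.$$

Indeed, (E1) follows from Markov's inequality, because the number of test laws is bounded, and (E2) follows from a union bound. By Bernstein's inequality, a sum $N$ of independent Bernoulli variables satisfies $\mathbb P(|N-\mathbb EN|>\frac12\mathbb EN+\ell^2)\le2e^{-\ell^2/C}$. This gives (E3), where only $O(\ell)$ values of $u$ matter. It also gives (E4), because the cells do not depend on $(T_k)$ and at most $n$ of them are nonempty.

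From now on, fix such an $\omega$ for each $n$. Lemma 2 applies to every test law, with $\psi=\psi_{1/\gamma(x)}$.

**Step 4: The constraint imposed by random error.** Put
$$m_\alpha^{ij}=w_0+\sum_{k\in I_\alpha}Q_\alpha^{ij}(X_k,E_k)\Delta_k,\qquad S_\alpha=\|m_\alpha^{00}\|+\|m_\alpha^{10}\|,\qquad\sigma_\alpha^2=\sum_{k\in I_\alpha}\|\Delta_k\|^2.$$
Apply Lemma 2 to $f_\alpha^{00}$ and $f_\alpha^{10}$, and apply (A.2) to each $\Delta_k$. This gives $\zeta\sigma_\alpha\le C\varepsilon(S_\alpha+\sigma_\alpha)$. Therefore
$$\sigma_\alpha\le C\varepsilon\ell S_\alpha,\qquad|\psi_{\alpha+i\zeta}(m_\alpha^{i0})|\le C\varepsilon S_\alpha.\tag{A.3}$$
Moreover $S_\alpha>0$, since otherwise $b_n=0$ almost surely under $f_\alpha^{00}$ given $\omega$, contrary to (E1).

**Lemma 3** *Let $\alpha\in\mathcal A$. After passing to a further subsequence, there are numbers $s,\nu$ with*
$$s\ge r'/\rho,\qquad s+2r\le\nu\le1-dr',\tag{A.4}$$
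*such that, whenever $\lambda\alpha\in\mathcal A$ and $\lambda s<\nu$,*
$$S_{\lambda\alpha}/S_\alpha\ge n^{\,r+((2-\lambda)s-\nu)/2-o(1)}.\tag{A.5}$$

**Proof of Lemma 3** Let $D$ be the sum of $\|\Delta_k\|$ over the $k\in I_\alpha$ with $X_k\in\mathcal N_h$ and $E_k\ge u_\alpha$. Choose $i$ with $\|m_\alpha^{i0}\|\ge S_\alpha/2$. By (E2), $\|m_\alpha^{i1}-m_\alpha^{i0}\|\le Ch\ell D$. Lemma 2 for $f_\alpha^{i1}$ then gives
$$|\psi_{\alpha+i\zeta+h}(m_\alpha^{i0})|\le C\varepsilon S_\alpha+Ch\ell D.$$
With (A.2) and (A.3), we obtain $hS_\alpha\le C\varepsilon S_\alpha+Ch\ell D$. Since $\varepsilon/h\to0$, it follows that $S_\alpha\le C\ell D$.

The terms of $D$ smaller than $D/(2n)$ contribute at most $D/2$. The other terms lie in $O(\ell^2)$ cells. Hence there is a cell $G=G(u,w)$ with $u\ge u_\alpha-1$ for which $N=|G\cap I_\alpha|$ satisfies
$$Nw\ge S_\alpha/(C\ell^3).\tag{A.6}$$
On the other hand, $\sqrt N\,w\le\sigma_\alpha\le C\varepsilon\ell S_\alpha$. Thus $N\ge n^{2r-o(1)}$, and in particular $|G|\ge N\gg\ell^2$.

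Define $s_n=\alpha u/\ell$, and define $\nu_n$ by $n^{\nu_n}=|G|e^{\alpha_0u}$. Both sequences are bounded, so we may assume that they converge to $s$ and $\nu$. The bound $u\ge u_\alpha-1$ gives $s\ge r'/\rho$. Property (E3) at $\alpha_0$ gives $\nu\le1-dr'$. Property (E4) gives $N\le n^{\nu-s+o(1)}$, and so $\nu-s\ge2r$. This proves (A.4).

By (A.6), $w\ge S_\alpha n^{s-\nu-o(1)}$. If $\lambda s<\nu$, then (E4) gives $|G\cap I_{\lambda\alpha}|\ge n^{\nu-\lambda s-o(1)}$. Therefore
$$C\varepsilon\ell S_{\lambda\alpha}\ge\sigma_{\lambda\alpha}\ge w\,|G\cap I_{\lambda\alpha}|^{1/2}\ge S_\alpha\,n^{s-\nu+(\nu-\lambda s)/2-o(1)},$$
which is (A.5). ∎

**Step 5: Conclusion in Case 2.** Let $\alpha$ and $\beta=(1+\rho)\alpha$ belong to $\mathcal A$. Under (F2), the conditional mean of $(a_n,b_n)$ is $(m_\alpha^{00}+m_\beta^{i0})/2$. Lemma 2 and (A.3) give
$$|\psi_\alpha(m_\beta^{i0})|+|\psi_{\beta+i\zeta}(m_\beta^{i0})|\le C\varepsilon(S_\alpha+S_\beta),\qquad i=0,1.$$
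By (A.2), $S_\beta\le C\varepsilon(S_\alpha+S_\beta)$, and hence
$$S_{(1+\rho)\alpha}\le C\varepsilon S_\alpha.\tag{A.7}$$

Put $\tau=r'/\ln(1+\rho)$, and let $\alpha^*$ maximize $\alpha^{\tau\ell}S_\alpha$ over $\mathcal A$. Along a subsequence, $\alpha^*$ does not depend on $n$. Since $(1+\rho)^{\tau\ell}\varepsilon=n^{r'-r}\to0$, (A.7) forces $\alpha^*<(1+\rho)\alpha_0$. Thus $\lambda'\alpha^*\in\mathcal A$ for every power $\lambda'$ of $q$ in $[1,2]$, and by maximality
$$S_{\lambda'\alpha^*}/S_{\alpha^*}\le n^{-\tau\ln\lambda'}.$$

Apply Lemma 3 at $\alpha^*$, and put $\lambda=\min(2,\nu/s)\in(1,2]$. Let $\lambda'$ be the largest power of $q$ strictly below $\lambda$. Then $\lambda'\ge\max(1,\lambda/q)$ and $\lambda's<\nu$. Compare the last display with (A.5). Since $\tau\ln q=r'/J\le r-r'$, we get
$$\nu\ge2r+(2-\lambda')s+2\tau\ln\lambda'\ge2r'+(2-\lambda)s+2\tau\ln\lambda.$$
Either $\lambda=2$ or $s=\nu/\lambda$. In both cases this inequality reads
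$$\nu\Big(1-\frac1\lambda\Big)\ge r'+\tau\ln\lambda=r'\,\frac{\ln(\lambda(1+\rho))}{\ln(1+\rho)}.$$
Hence $1-dr'\ge\nu\ge r'\kappa(\rho)$, which contradicts $r'>r_M$.

**Step 6: Conclusion in Case 1.** Write $\lambda=\lambda_1$, $\alpha=\alpha_0$ and $\beta=\lambda\alpha$. Choose $i$ with $\|m_\beta^{i0}\|\ge S_\beta/2$. For $j=0,1$, write
$$m_\beta^{ij}=\bar m+e_j,\qquad e_j=\sum_{k\in I_\beta,\ X_k\in\mathcal N_h}Q_\beta^{ij}(X_k,E_k)\Delta_k.$$
The vector $\bar m$ does not depend on $j$, because $H$ vanishes outside $\mathcal N_h$. Put $M=\|\bar m\|+\|e_0\|+\|e_1\|$, so that $M\ge S_\beta/2$.

The laws (F1) and (F3) at $\beta$ have the same index, and give the conditional means $\bar m+e_j$ and $\bar m+e_j/2$. By Lemma 2 and (A.3),
$$|\psi_{\beta+i\zeta+jh}(\bar m)|+|\psi_{\beta+i\zeta+jh}(e_j)|\le C\varepsilon M,\qquad j=0,1.$$
By (A.2), $\|\bar m\|\le C(\varepsilon/h)M=o(M)$. Hence $\|e_j\|\ge M/3$ for some $j$. For this $j$, another use of (A.2) gives $|\psi_\alpha(e_j)|\ge M/C$.

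Let $e'$ be the part of the sum $e_j$ with $E_k\le\bar u$. Since $nh^de^{-\beta\bar u}=n^{2r'}$, (E3) shows that at most $Cn^{2r'}$ terms are omitted. The Cauchy–Schwarz inequality and (A.3) give
$$\|e_j-e'\|\le Cn^{r'}\sigma_\beta=o(M).$$

Under (F4), the conditional mean is $m_\alpha^{00}-\eta e'/2$. Lemma 2 and (A.3) now give
$$\eta M/C\le\eta|\psi_\alpha(e')|\le C\varepsilon(S_\alpha+\eta M).$$
It follows that
$$S_\beta/S_\alpha\le C\varepsilon/\eta=Cn^{-r+((1+\rho)/\lambda-1)\bar s}.\tag{A.8}$$

Apply Lemma 3 at $\alpha$. By (A.4), $s\le\bar s<2r'/\rho$. Since $\lambda-1<\rho$, we have $(\lambda-1)s<2r'\le\nu-s$, so (A.5) applies. Comparing it with (A.8) gives
$$4r+(2-\lambda)s-\nu\le2\Big(\frac{1+\rho}\lambda-1\Big)\bar s.$$
Now use $r\ge r'$, $\lambda<2$, $s\ge r'/\rho$ and $\nu\le\bar s+2r'$. The result is
$$\frac{r'}\rho(2+2\rho-\lambda)\le\frac{\bar s}\lambda(2+2\rho-\lambda).$$
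Thus $\bar s\ge\lambda r'/\rho$, contrary to the choice of $\lambda_1$. This completes the proof of Theorem 2. ∎

### Proof of Proposition 1

**Part 1.** Suppose that, for some $r>r_T$, the error of (2.5) is at most $\varepsilon=n^{-r}$ with probability tending to one uniformly on $\mathcal P$. Fix $r'\in(r_T,r)$ and put $u=\ln t_n$. We keep the notation $\ell,h,H,\alpha_0$ and the way of specifying laws from the previous proof.

We first show that the threshold must be high. Take the law with density $\frac12\alpha_0e^{-\alpha_0v}$. Let $\chi(v)=\sin^2(\pi v)\mathbb 1_{[0,1]}(v)$ and $\eta=\eta_0e^{-\rho\alpha_0u}$, and define
$$\ln Y'=\ln Y+\eta\chi(\ln Y-u).$$
For a small constant $\eta_0>0$, this transformation multiplies the density by $1+O(\eta)$ on $[u,u+1]$ and leaves it unchanged elsewhere. The law of $(X,Y')$ therefore lies in $\mathcal P$, with the same index $\gamma_+$.

The transformation does not change the denominator of (2.5). It changes the numerator from $\sum w_kZ_k$ to $\sum w_k(Z_k+\eta\chi(Z_k))$, where the sums run over the exceedances and $w_k=w_{n,k}(X_k)$. Given the covariates and the set of exceedances, the $Z_k$ are independent exponential variables with mean $\gamma_+$.

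Put $\bar\chi=\mathbb E\chi(Z_k)$. Since $0\le\chi\le1$, we have $\sum w_k\chi(Z_k)\ge\frac12\bar\chi\sum w_k$ with probability at least $\bar\chi/2$. By Markov's inequality, $\sum w_kZ_k\le(4\gamma_+/\bar\chi)\sum w_k$ with probability at least $1-\bar\chi/4$. So, with probability at least $\bar\chi/4$, the numerator is multiplied by at least $1+\eta/C$. Both estimates are within $\varepsilon$ of $\gamma_+$ with probability tending to one. Hence $\eta\le C\varepsilon$, that is,
$$u\ge\gamma_+r\ell/\rho-C.$$

Now take the laws with densities $\frac12\alpha_0e^{-v/\gamma_-}$ and $\frac12\alpha_0e^{-v/\gamma_-+H(z)v}$. Their indices at $x$ differ by at least $h/C\gg\varepsilon$. The estimator depends only on the pairs $(X_k,\max(Y_k,t_n))$. The $\chi^2$-divergence of the second law of such a pair from the first is at most
$$Ch^{d+2}\int_u^\infty v^2e^{2hv-v/\gamma_-}\,dv\le Ch^{d+2}e^{-ur'/(r\gamma_-)}\le Cn^{-(d+2+R/\rho)r'}=o(1/n).$$
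The atom at $t_n$ is included in this bound by the Cauchy–Schwarz inequality, since its conditional mass is at least $1/2$. The total variation distance between the two samples of pairs thus tends to zero, which contradicts the assumed accuracy.

**Part 2.** Let $\tilde\gamma$ be the moment estimator computed from the first half of the sample and projected onto $[\gamma_-,\gamma_+]$. By Theorem 1, $|\tilde\gamma-\gamma(x)|\le1/\ln n$ with probability tending to one uniformly. On the second half, use (2.2) with the common bandwidth $h=n^{-r_*}$ and the common threshold $t=n^{\tilde\gamma r_*/\rho}$.

On the event above, $t^{-1/\gamma(z)}\asymp n^{-r_*/\rho}$ for $z\in\mathcal N_h$. Given the first half, (A.1) yields
$$\mathbb EB_k\asymp n^{-r_*/\rho},\qquad|\mathbb E(A_k-\gamma(x)B_k)|\le Cn^{-r_*/\rho-r_*},\qquad\mathbb E(A_k^2+B_k^2)\le Cn^{dr_*-r_*/\rho}.$$
Since $1-dr_*-r_*/\rho=2r_*$, Chebyshev's inequality gives the rate $n^{-r_*}$. ∎

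## References

- Ben Khadher, F. and Slaoui, Y. (2021). The stochastic approximation method for recursive kernel estimation of the conditional extreme value index. Preprint hal-03145485.
- Beran, J., Schell, D. and Stehlík, M. (2014). The harmonic moment tail index estimator: asymptotic distribution and robustness. *Ann. Inst. Statist. Math.*, **66**, 193–220.
- Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Stat.*, **9**, 2751–2792.
- Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica*, **25**, 1133–1144.
- Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*, **26**, 879–921.
- Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. *Ann. Statist.*, **26**, 434–448.
- Drees, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.*, **29**, 266–294.
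- Girard, S., Guillou, A. and Stupfler, G. (2013). Frontier estimation with kernel regression on high order moments. *J. Multivariate Anal.*, **116**, 172–189.
- Goegebeur, Y., Guillou, A. and Schorgen, A. (2014). Nonparametric regression estimation of conditional tails: the random covariate case. *Statistics*, **48**, 732–755.
- Gomes, M. I. and Martins, M. J. (2001). Generalizations of the Hill estimator: asymptotic versus finite sample behaviour. *J. Statist. Plann. Inference*, **93**, 161–180.
- Hall, P. and Patil, P. (1994). On the efficiency of on-line density estimators. *IEEE Trans. Inform. Theory*, **40**, 1504–1512.
- Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, **12**, 1079–1084.
- Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.*, **3**, 1163–1174.
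- Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009). The stochastic approximation method for the estimation of a multivariate probability density. *J. Statist. Plann. Inference*, **139**, 2459–2478.
- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, **36**, 299–303.
- Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
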